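# Online Sampling from Log-Concave Distributions without Exit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex functions $f_0,f_1,\ldots,f_T$ arrive one at a time, and each arrival calls for a fresh sample from $\pi_t\propto e^{-(f_0+\cdots+f_t)}$. Lee, Mangoubi and Vishnoi proved, without strong convexity, that a variance-reduced Langevin algorithm solves this problem with $\mathrm{polylog}(T)$ gradient evaluations per epoch. The core of their proof is an exit time estimate that confines the whole trajectory to small balls. We give a short proof that needs no confinement. A single induction on second moments bounds both the gradient noise and the sampling error. The proof covers the original algorithm and parameters. It also allows batch size one and a larger step size, which lowers the number of steps for total variation error $\varepsilon$ from order $\varepsilon^{-6}$ to order $\varepsilon^{-4}$.

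## 1 Introduction

This paper concerns a sampling task whose target changes as data arrive.

**Problem 1.1.** Fix $\varepsilon>0$ and convex functions $f_0,\ldots,f_T:\mathbb R^d\to\mathbb R$. In epoch $t=1,\ldots,T$, an algorithm may query $\nabla f_0,\ldots,\nabla f_t$ and must output a point $X^t$. The law of $X^t$ should be within total variation (TV) distance $\varepsilon$ of $\pi_t\propto e^{-(f_0+\cdots+f_t)}$, and the outputs should be nearly independent.

The standard example is a Bayesian posterior that is updated after each observation, as in online logistic regression or Thompson sampling. One exact gradient of $\log\pi_t$ costs $t+1$ queries. Lee, Mangoubi and Vishnoi [LMV19] showed that $\mathrm{polylog}(T)$ queries per epoch nevertheless suffice, provided that the functions are smooth, the targets concentrate and the modes move slowly.

Their algorithm stores old gradients and corrects them with a small random batch. This makes the analysis circular: the gradient estimate is accurate if the chain has stayed near the mode, and the chain stays near the mode if the estimate is accurate. In [LMV19] the circle is broken by showing that, with high probability, no iterate ever leaves a small ball.

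Our contribution is a proof without that step. It rests on two observations.

- **Second moments control the noise.** The event that an iterate is the last one at which a given index was sampled is independent of that iterate. We therefore never need to bound a maximum over the trajectory.
- **The mixing inequality controls second moments.** The usual one-step inequality for Langevin dynamics has a relative entropy term and a Wasserstein term. The first bounds the sampling error. The second bounds the second moment of the next iterate.

## 2 Algorithm and results

### 2.1 Assumptions

Write $F_t=f_0+\cdots+f_t$, and let $x_t^\star$ be a minimizer of $F_t$. We write $\mathcal L(X)$ for the law of $X$, $W_2$ for the 2-Wasserstein distance and $\mathrm{KL}$ for relative entropy. The assumptions are those of [LMV19].

**Assumption 1 (Smoothness).** The gradient $\nabla f_0$ is $L_0$-Lipschitz, and $\nabla f_1,\ldots,\nabla f_T$ are $L$-Lipschitz.

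Set $c=L_0/L$, so that $\nabla F_t$ is $L(t+c)$-Lipschitz.

**Assumption 2 (Concentration).** There are $A,k>0$ such that, for all $t$ and all $z\ge0$,
$$\mathbb P_{Y\sim\pi_t}\big(\|Y-x_t^\star\|\ge z/\sqrt{t+c}\big)\le Ae^{-kz}.$$

**Assumption 3 (Drift of the mode).** There is $\mathfrak D\ge0$ such that $\|x_s^\star-x_t^\star\|\le\mathfrak D/\sqrt{s+c}$ whenever $s\le t\le\max\{2s,1\}$.

### 2.2 Algorithm for online sampling

We analyze the algorithm of [LMV19] unchanged. Its parameters are a step size $\eta_0$, a batch size $b$, a step limit $i_{\max}$ and an acceptance radius $C'$. For each $1\le m\le t$, it caches a gradient $G_m=\nabla f_m(u_m)$ and the epoch in which that gradient was computed. It also maintains the sum of the $G_m$.

**Algorithm 1 (One SAGA-LD step in epoch $t$, from the point $X$).**

1. Draw a multiset $S$ of $b$ independent uniform indices from $\{1,\ldots,t\}$, and form
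$$g=\nabla f_0(X)+\sum_{m=1}^tG_m+\frac tb\sum_{m\in S}\big(\nabla f_m(X)-G_m\big).$$
2. For each $m\in S$, set $G_m\leftarrow\nabla f_m(X)$, so that $u_m=X$.
3. Move to $X-\eta_tg+\sqrt{2\eta_t}\,\xi$, where $\eta_t=\eta_0/(t+c)$ and $\xi\sim N(0,I_d)$.

**Algorithm 2 (Online SAGA-LD).** Start from $X^0\in\mathbb R^d$. For $t=1,\ldots,T$:

1. *(Reset.)* Let $t'$ be the largest of $1,2,4,\ldots$ that is less than $t$, with $t'=0$ if $t=1$. Put $X_0^t=X^{t-1}$ if $\|X^{t-1}-X^{t'}\|\le C'/\sqrt{t+c}$, and $X^t_0=X^{t'}$ otherwise.
2. *(Refresh.)* Compute $G_t$ at $X_0^t$. Recompute at $X_0^t$ every cached gradient that dates from epoch $t/2$.
3. *(Sample.)* Draw $i_t$ uniformly from $\{1,\ldots,i_{\max}\}$. Take $i_t$ steps of Algorithm 1, obtaining $X_1^t,\ldots,X^t_{i_t}$, and output $X^t=X^t_{i_t}$.

### 2.3 Result in the online setting

Approximate independence is made precise in Definition 5.1. It implies $\|\mathcal L(X^t)-\pi_t\|_{\mathrm{TV}}\le\varepsilon$ for every $t$.

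**Theorem 2.1 (Online sampling).** *Let $f_0,\ldots,f_T$ be convex and satisfy Assumptions 1–3. Let $0<\varepsilon\le1$, $C'\ge0$ and $X^0\in\mathbb R^d$, and put*
$$\delta=\frac{\varepsilon}{2\lceil\log_2T\rceil+1},\qquad \rho=\frac1k\log\frac{5A}\delta,\qquad R=\max\Big\{C'+2\rho+2\mathfrak D,\ \sqrt{1+c}\,\|X^0-x_1^\star\|\Big\}.$$
*Run Algorithm 2 with any batch size $b\ge1$ and with*
$$0<\eta_0\le\frac{\delta^2}{240L^2R^2},\qquad i_{\max}=\Big\lceil\frac{R^2}{\eta_0\delta^2}\Big\rceil .$$
*Then $X^1,\ldots,X^T$ are $\varepsilon$-approximate independent samples from $\pi_1,\ldots,\pi_T$. Every epoch uses at most $(1+(b+1)i_{\max})(1+\log_2T)$ gradient evaluations, including those of the refresh step.*

The main theorem of [LMV19] is phrased in terms of
$$C=\Big(2+\frac1k\Big)\log\frac A{k^2},\qquad C_1=C+\Big(2+\frac1k\Big)\log\frac{3\lceil\log_2T+1\rceil}{\varepsilon},\qquad C'=2.5(C_1+\mathfrak D).$$
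In this notation we take $T\ge2$ and $A\ge ek^2$. One can always increase $A$, and without such a convention $C$ could be zero or negative (see also Remark 5.6). As in [LMV19], $\widetilde\Theta$ and $\widetilde O$ hide factors polylogarithmic in $d,L,C,\mathfrak D,\varepsilon^{-1}$ and $\log T$.

**Corollary 2.2.** *Take this $C'$, and suppose that $\|X^0-x_1^\star\|\le C'/\sqrt{1+c}$. The conclusions of Theorem 2.1 hold for parameters of either of the following sizes.*

*(i) The parameters of [LMV19, Theorem 2.1]:*
$$b=9,\qquad\eta_0=\widetilde\Theta\Big(\frac{\varepsilon^4}{L^2(C+\mathfrak D)^2d\log^6T}\Big),\qquad i_{\max}=\widetilde O\Big(\frac{(C+\mathfrak D)^2\log^2T}{\eta_0\varepsilon^2}\Big).$$

*(ii) A larger step size:*
$$b=1,\qquad\eta_0=\widetilde\Theta\Big(\frac{\varepsilon^2}{L^2(C+\mathfrak D)^2\log^2T}\Big),\qquad i_{\max}=\widetilde O\Big(\frac{L^2(C+\mathfrak D)^4\log^4T}{\varepsilon^4}\Big).$$

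The condition on $X^0$ is not a new restriction. The proof in [LMV19, Lemma 5.6 and §5.4] assumes $c\ge1$ and $\|X^0-x_0^\star\|\le C_1/\sqrt c$. With Assumption 3, these give $\sqrt{1+c}\,\|X^0-x_1^\star\|\le\sqrt2(C_1+\mathfrak D)\le C'$. Some condition is necessary: for $f_0=f_1=\|x\|^2/2$ and $c=1$, the first output is $(1-\eta_0)^{i_1}X^0$ plus noise that does not depend on $X^0$.

## 3 Related work

**Online sampling.** Narayanan and Rakhlin [NR17] track changing log-concave distributions with the Dikin walk, each step of which evaluates the whole sum $F_t$. Mazumdar et al. [MPM+20] carry Wasserstein bounds from round to round of Thompson sampling under strong convexity.

The only earlier proof of Corollary 2.2(i) that we know is that of [LMV19]. From it we keep the elementary formula for the variance of a batch, the use of the reset to bound starting points, and the union bound over powers of two. The table shows what changes.

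| | [LMV19] | This paper |
|---|---|---|
| Control of the iterates | exit time, by the Azuma and Hanson–Wright inequalities | second moments |
| Auxiliary coupled chains | two | none |
| Result taken from [DMM19] | convergence of stochastic gradient Langevin dynamics, extended in a remark to history-dependent noise | one ingredient of that result, an inequality for Gaussian convolution |
| $i_{\max}$, up to $\widetilde O(L^2(C+\mathfrak D)^4)$ | $d\,\varepsilon^{-6}\log^8T$ | $\varepsilon^{-4}\log^4T$ |

In both bounds the dimension also enters through $L$ and $C$; see (1) below. Early versions of [LMV19] stated the rate $\varepsilon^{-4}$, which became $\varepsilon^{-6}$ when the authors corrected their use of Azuma's inequality. Corollary 2.2(ii) restores the earlier exponent.

**Langevin dynamics as convex optimization.** The one-step inequality in Lemma 5.4, and its proof, follow Durmus, Majewski and Miasojedow [DMM19] and Salim, Kovalev and Richtárik [SKR19, Theorem 1]. We include the computation because our noise depends on the past and has no uniform variance bound.

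**Variance reduction techniques.** SAGA-LD is due to Dubey et al. [DRW+16], and Chatterji et al. [CFM+18] analyzed it for a fixed strongly convex potential. Splitting according to the last time an index was sampled is a known device in this literature. The closest use to ours is by Rásonyi [Rás26, Lemma 3.1], who bounds second moments for a fixed dissipative potential, extending a bound of Zou, Xu and Gu [ZXG19]. What we add is the combination of this device with the one-step inequality, across changing targets and with no contraction.

## 4 Proof overview

In epoch $t$ we measure distance to the mode in units of $1/\sqrt{t+c}$. Let $H_t$ be the event that the outputs at powers of two before $t$ were within $\rho$ of their modes. On $H_t$, the reset forces every epoch up to $t$ to start within $R$ of its mode.

**Bounding the variance (Lemma 5.2).** Suppose that every iterate so far has second moment at most $9R^2$. A cached point is either the starting point of an epoch or an iterate selected independently of its position. So cached points have second moment $O(R^2)$, and the gradient noise has variance $O(L^2R^2)$ in these units.

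**Bounding the second moment and the TV error (Lemma 5.5).** By the one-step inequality, each step then adds $O(\eta_0^2L^2R^2)$ to the squared Wasserstein distance from $\pi_t$. Since $i_{\max}\eta_0^2L^2$ is small, the next iterate again has second moment at most $9R^2$. The same telescoping sum bounds the average relative entropy by $O(R^2/(\eta_0i_{\max}))$, so the TV error on $H_t$ is at most $\delta$.

**Bounding the probability of a bad reset point (Section 5.4).** An output with TV error $\delta$ falls outside radius $\rho$ with probability at most $2\delta$. At most $\lceil\log_2T\rceil$ outputs serve as reset points.

## 5 Proof of online theorem (Theorem 2.1)

**Definition 5.1** ([LMV19]). Random points $X^1,\ldots,X^T$ are *$\varepsilon$-approximate independent samples* from $\pi_1,\ldots,\pi_T$ if they can be coupled with independent $Y^t\sim\pi_t$ so that $\mathbb P(X^t\ne Y^t)\le\varepsilon$ for each $t$.

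Write $n=i_{\max}$ and $r_t(x)=\sqrt{t+c}\,\|x-x_t^\star\|$. For $Y\sim\pi_t$ we have
$$\mathbb P(r_t(Y)>\rho)\le\delta,\qquad d/L\le\mathbb E\,r_t(Y)^2\le R^2/4. \tag{1}$$
The tail bound is immediate from Assumption 2. That assumption also says that $r_t(Y)$ is stochastically dominated by $(\log A+E)/k$, with $E$ a standard exponential variable. Hence its $L^2$ norm is at most $(\log A+\sqrt2)/k\le\rho\le R/2$. For the lower bound, integration by parts gives $d=\mathbb E\langle\nabla F_t(Y),Y-x_t^\star\rangle\le L\,\mathbb E\,r_t(Y)^2$.

By (1), $LR^2\ge1$. Thus $\eta_0L\le1$ and $R^2/(\eta_0\delta^2)\ge1$, so $n\le2R^2/(\eta_0\delta^2)$. We use the parameters only through
$$\eta_0L\le1,\qquad n\eta_0\ge R^2/\delta^2,\qquad n\eta_0^2L^2\le1/120. \tag{2}$$

For the analysis, let every epoch run for all $n$ steps. The independent index $i_t$ then selects the point and cache that are passed on, and the later steps are discarded. This does not change the outputs, and it defines $X_i^t$ for all $0\le i\le n$. Step $(t,i)$ is the step from $X_i^t$ to $X_{i+1}^t$, and pairs $(t,i)$ are ordered lexicographically.

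Let $\mathcal F_t$ be generated by the random choices in epochs $1,\ldots,t$. Define
$$H_t=\{r_s(X^s)\le\rho\text{ for all }s\in\{1,2,4,\ldots\}\text{ with }s<t\},\qquad M_{t,i}=\mathbb E\big[\mathbf 1_{H_t}\,r_t(X_i^t)^2\big].$$
The events $H_t$ decrease with $t$, and $H_t\in\mathcal F_{t-1}$. Assumption 3 gives
$$r_t(x)\le\sqrt2\,(r_s(x)+\mathfrak D)\qquad\text{for }1\le s\le t\le2s. \tag{3}$$
For $t\ge2$ we have $t'<t\le2t'$, and the reset ensures $r_t(X_0^t)\le C'+r_t(X^{t'})$. On $H_t$ this is at most $C'+\sqrt2(\rho+\mathfrak D)$, by (3). Therefore
$$r_t(X_0^t)\le R\qquad\text{on }H_t. \tag{4}$$
For $t=1$, (4) holds by the definition of $R$.

### 5.1 Bounding the variance of the gradient estimate

Let $\zeta_i^t=g-\nabla F_t(X_i^t)$ be the error of the estimate in step $(t,i)$. It has mean zero given everything before that step.

**Lemma 5.2.** *Let $i<n$, and suppose that $M_{s,j}\le9R^2$ for all $(s,j)\le(t,i)$. Then*
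$$\mathbb E\big[\mathbf 1_{H_t}\|\zeta_i^t\|^2\big]\le100L^2R^2t.$$

*Proof.* Let $u_1,\ldots,u_t$ be the cached points just before step $(t,i)$. Given the past, $\zeta_i^t$ is the average of $b$ independent centered copies of $t(\nabla f_m(X_i^t)-\nabla f_m(u_m))$, with $m$ uniform. So
$$\mathbb E\big[\|\zeta_i^t\|^2\mid\text{past}\big]\le tL^2\sum_{m=1}^t\|X_i^t-u_m\|^2\le2L^2\sum_{m=1}^t\big(r_t(X_i^t)^2+r_t(u_m)^2\big).$$
Since $M_{t,i}\le9R^2$, it suffices to show that $\mathbb E[\mathbf 1_{H_t}r_t(u_m)^2]\le41R^2$ for each $m$.

The steps that lead to $X_i^t$ are the $(s,j)$ with $s<t$ and $j<i_s$, together with the $(t,j)$ with $j<i$. Let $B_{s,j}$ be the event that $(s,j)$ is the last of these steps whose batch contains $m$. These events are disjoint.

The event $B_{s,j}$ is determined by $i_s,\ldots,i_{t-1}$ and the batches from step $(s,j)$ onward. In contrast, $H_s$ and $X_j^s$ are determined by $\mathcal F_{s-1}$ and the steps of epoch $s$ before $(s,j)$. Hence *$B_{s,j}$ is independent of $(\mathbf 1_{H_s},X_j^s)$*.

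Let $s$ be the epoch in which $u_m$ was stored. Then $t<2s$, since otherwise epoch $2s$ would have refreshed it. By (3) and $2\mathfrak D\le R$, we get $r_t(u_m)^2\le4r_s(u_m)^2+R^2$. If $u_m$ was stored by the refresh step, then $u_m=X_0^s$, and $r_s(u_m)\le R$ on $H_t\subseteq H_s$ by (4). Otherwise $u_m=X_j^s$ for a step $(s,j)$ such that $B_{s,j}$ occurs. In both cases,
$$\mathbf 1_{H_t}r_t(u_m)^2\le5R^2+4\sum_{(s,j)<(t,i)}\mathbf 1_{B_{s,j}}\mathbf 1_{H_s}\,r_s(X_j^s)^2 .$$
By independence, the right side has expectation $5R^2+4\sum\mathbb P(B_{s,j})M_{s,j}\le41R^2$. ∎

### 5.2 Bounding the effect of one step

Write $\mathrm{Ent}(\mu)=\int\mu\log\mu$ for a probability density $\mu$. We quote one standard fact about Gaussian convolution. It is the integrated evolution variational inequality for the heat flow [AGS08].

**Lemma 5.3** ([DMM19, Lemma 5]). *Let $Z$ be a square-integrable random vector, and let $\xi\sim N(0,I_d)$ be independent of it. Let $\pi$ have finite second moment and finite entropy. For $\eta>0$, the law $\mu^+$ of $Z+\sqrt{2\eta}\,\xi$ satisfies*
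$$W_2^2(\mu^+,\pi)+2\eta\big(\mathrm{Ent}(\mu^+)-\mathrm{Ent}(\pi)\big)\le W_2^2(\mathcal L(Z),\pi). \tag{5}$$

**Lemma 5.4.** *Let $F$ be convex with $\beta$-Lipschitz gradient, let $\pi\propto e^{-F}$ have finite second moment, and let $0<\eta\le1/\beta$. Let $X$ and $\zeta$ be square-integrable with $\mathbb E[\zeta\mid X]=0$, and let $\xi\sim N(0,I_d)$ be independent of $(X,\zeta)$. Denote by $\mu$ and $\mu^+$ the laws of $X$ and of $X^+=X-\eta(\nabla F(X)+\zeta)+\sqrt{2\eta}\,\xi$. Then*
$$W_2^2(\mu^+,\pi)+2\eta\,\mathrm{KL}(\mu^+|\pi)\le W_2^2(\mu,\pi)+2\eta^2\big(\beta d+\mathbb E\|\zeta\|^2\big).$$

*Proof.* Put $Z=X-\eta(\nabla F(X)+\zeta)$, $\gamma=\mathbb E\|\nabla F(X)\|^2$ and $\sigma^2=\mathbb E\|\zeta\|^2$. Take $Y\sim\pi$ optimally coupled with $X$ and conditionally independent of $\zeta$ given $X$. Then $\mathbb E[\zeta\mid X,Y]=0$. Expanding $\mathbb E\|Z-Y\|^2$ and using $\langle\nabla F(X),X-Y\rangle\ge F(X)-F(Y)$ gives
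$$W_2^2(\mathcal L(Z),\pi)\le W_2^2(\mu,\pi)-2\eta\,\mathbb E[F(X)-F(Y)]+\eta^2(\gamma+\sigma^2). \tag{6}$$
Smoothness and $\eta\beta\le1$ give
$$\mathbb E[F(X^+)-F(X)]\le-\eta\gamma+\frac\beta2\big(\eta^2(\gamma+\sigma^2)+2\eta d\big)\le\frac\eta2(\sigma^2-\gamma)+\eta\beta d. \tag{7}$$
Since $F+\log\pi$ is constant and $F$ grows at most quadratically, $\mathrm{Ent}(\pi)$ is finite and
$$\mathrm{KL}(\mu^+|\pi)=\mathrm{Ent}(\mu^+)-\mathrm{Ent}(\pi)+\mathbb E[F(X^+)-F(Y)].$$
Add (5), (6) and $2\eta$ times (7). ∎

### 5.3 Bounding the second moment and the TV error

Let $\nu_t$ be the conditional law of the output $X^t$ given $\mathcal F_{t-1}$.

**Lemma 5.5.** *For all $1\le t\le T$ and $0\le i\le n$,*
$$M_{t,i}\le9R^2\qquad\text{and}\qquad\mathbb E\big[\mathbf 1_{H_t}\|\nu_t-\pi_t\|_{\mathrm{TV}}\big]\le\delta .$$

*Proof.* We prove the first bound by induction on $(t,i)$. For $i=0$ it follows from (4). Let $i\ge1$, and assume it for all earlier pairs.

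Let $\mu_j$ be the law of $X_j^t$ given $\mathcal F_{t-1}$, and put $w_j=\sqrt{t+c}\,W_2(\mu_j,\pi_t)$. Given $\mathcal F_{t-1}$, the starting point and initial cache are fixed. The gradients are Lipschitz, so all iterates and errors of epoch $t$ are conditionally square-integrable. The triangle inequality for $W_2$ through the point mass at $x_t^\star$, together with (1), gives
$$\Big|\,w_j-\mathbb E\big[r_t(X_j^t)^2\mid\mathcal F_{t-1}\big]^{1/2}\Big|\le R/2. \tag{8}$$

Apply Lemma 5.4 conditionally on $\mathcal F_{t-1}$ to the first $i$ steps of epoch $t$, with $\beta=L(t+c)$ and $\eta=\eta_0/(t+c)$. This is allowed by (2). Summing and multiplying by $t+c$ yields
$$w_i^2+2\eta_0\sum_{j=1}^i\mathrm{KL}(\mu_j|\pi_t)\le w_0^2+2\eta_0^2\sum_{j=0}^{i-1}\Big(Ld+\frac{\mathbb E[\|\zeta_j^t\|^2\mid\mathcal F_{t-1}]}{t+c}\Big).$$
On $H_t$ we have $w_0\le3R/2$, by (4) and (8). Also $Ld\le L^2R^2$, by (1). Multiply by $\mathbf 1_{H_t}$, take expectations, and use Lemma 5.2 and (2):
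$$\mathbb E\Big[\mathbf 1_{H_t}\Big(w_i^2+2\eta_0\sum_{j=1}^i\mathrm{KL}(\mu_j|\pi_t)\Big)\Big]\le\frac94R^2+202\,n\eta_0^2L^2R^2\le4R^2. \tag{9}$$

The Wasserstein term of (9) closes the induction, since by (8),
$$M_{t,i}\le2\,\mathbb E[\mathbf 1_{H_t}w_i^2]+R^2/2\le9R^2 .$$

The relative entropy term of (9), with $i=n$, gives the second bound. We have $\nu_t=\frac1n\sum_{j=1}^n\mu_j$, so Jensen's and Pinsker's inequalities give
$$\Big(\mathbb E\big[\mathbf 1_{H_t}\|\nu_t-\pi_t\|_{\mathrm{TV}}\big]\Big)^2\le\frac1{2n}\,\mathbb E\Big[\mathbf 1_{H_t}\sum_{j=1}^n\mathrm{KL}(\mu_j|\pi_t)\Big]\le\frac{R^2}{n\eta_0}\le\delta^2. \qquad∎$$

### 5.4 Proof of the main theorem; recovering the original constants

*Proof of Theorem 2.1.*

**Accuracy.** Since $H_s\in\mathcal F_{s-1}$, Lemma 5.5 and (1) give
$$\mathbb P\big(H_s\cap\{r_s(X^s)>\rho\}\big)=\mathbb E\big[\mathbf 1_{H_s}\,\nu_s(r_s>\rho)\big]\le2\delta .$$
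If $H_t$ fails, then this event occurs for the first power of two $s<t$ with $r_s(X^s)>\rho$. There are at most $\lceil\log_2T\rceil$ powers of two below $t$. Therefore
$$\mathbb E\|\nu_t-\pi_t\|_{\mathrm{TV}}\le\delta+\mathbb P(H_t^c)\le\delta+2\delta\lceil\log_2T\rceil=\varepsilon .$$

**Independence.** For each $t$, use fresh auxiliary randomness to draw $Y^t$ so that, given $\mathcal F_{t-1}$, the pair $(X^t,Y^t)$ is a maximal coupling of $\nu_t$ and $\pi_t$. In terms of densities, keep $Y^t=X^t$ with probability $\min\{1,\pi_t(X^t)/\nu_t(X^t)\}$, and otherwise draw $Y^t$ from the density proportional to $(\pi_t-\nu_t)_+$. Then $\mathbb P(X^t\ne Y^t)=\mathbb E\|\nu_t-\pi_t\|_{\mathrm{TV}}\le\varepsilon$.

The algorithm never uses the auxiliary randomness. So $Y^t$ has law $\pi_t$ given $\mathcal F_{t-1}$ and $Y^1,\ldots,Y^{t-1}$, and the $Y^t$ are independent.

**Cost.** Let $N_t$ be the number of gradient evaluations in epoch $t$. Every gradient recomputed in the refresh step was evaluated in epoch $t/2$. Thus $N_t\le1+(b+1)n+N_{t/2}$, where the last term is absent for odd $t$. Iterating gives $N_t\le(1+(b+1)n)(1+\log_2t)$. ∎

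*Proof of Corollary 2.2.* Here $R=C'+2\rho+2\mathfrak D$. Since $\log(A/k^2)\ge1$, we have $2+1/k\le C$ and $k^{-1}\log A\le k^{-1}\log(A/k^2)+2\le C$. Hence $\rho$ and $C_1$ are both at most $C(1+\log(5/\delta))$. As $C_1\ge C$, it follows that $R=\widetilde\Theta(C+\mathfrak D)$.

For (ii), take $\eta_0=\delta^2/(240L^2R^2)$. For (i), multiply this value by $\varepsilon^2/(d\lceil\log_2T\rceil^4)\le1$. ∎

**Remark 5.6.** In [LMV19], $C$ serves as a bound $\mathbb E_{\pi_t}r_t^2\le C^2$. Corollary 2.2 also holds for any $C$ with this property and any $C_1$ with $C\le C_1=\widetilde O(C)$, with no convention on $A$. Indeed, by Borell's lemma [Bor74] there are universal $A_0,k_0>0$ such that every log-concave random vector $Z$ satisfies $\mathbb P(\|Z\|\ge z(\mathbb E\|Z\|^2)^{1/2})\le A_0e^{-k_0z}$ for all $z\ge0$. So Assumption 2 holds with $A=A_0$ and $k=k_0/C$, and again $\rho=\widetilde O(C)$.

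## 6 Discussion and future work

**The source of the improvement.** The exit time argument of [LMV19] lets the squared distance to the mode grow by order $\eta_0d$ per step, in the units of Section 4. Over an epoch this produces a ball of radius at least of order $R\sqrt d/\delta$, and the step size must offset the gradient noise on that ball. The squared Wasserstein distance to the target grows only at order $\eta_0^2$ per step, so our radius stays $O(R)$. We do not obtain their high-probability bound on the entire trajectory, which the theorem does not require.

**The reset step.** The horizon $T$ enters $\eta_0$ and $i_{\max}$ only through the union bound over reset points. The experiments in [LMV19] omit the reset. It would be interesting to analyze that variant and to decide whether its parameters can be chosen independently of $T$.

## References

[AGS08] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* 2nd edition, Birkhäuser, 2008.

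[Bor74] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[CFM+18] N. Chatterji, N. Flammarion, Y.-A. Ma, P. Bartlett and M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. *ICML*, 2018.

[DMM19] A. Durmus, S. Majewski and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20(73):1–46, 2019. Numbering as in arXiv:1802.09188.

[DRW+16] K. A. Dubey, S. J. Reddi, S. A. Williamson, B. Póczos, A. J. Smola and E. P. Xing. Variance reduction in stochastic gradient Langevin dynamics. *NeurIPS*, 2016.

[LMV19] H. Lee, O. Mangoubi and N. K. Vishnoi. Online sampling from log-concave distributions. *NeurIPS*, 2019. Numbering as in arXiv:1902.08179, version 4.

[MPM+20] E. Mazumdar, A. Pacchiano, Y.-A. Ma, P. L. Bartlett and M. I. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.

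[NR17] H. Narayanan and A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *Journal of Machine Learning Research*, 18(1):4017–4045, 2017.

[Rás26] M. Rásonyi. On ergodicity of the SAGA-LD algorithm. arXiv:2604.12815, 2026.

[SKR19] A. Salim, D. Kovalev and P. Richtárik. Stochastic proximal Langevin algorithm: potential splitting and nonasymptotic rates. *NeurIPS*, 2019. arXiv:1905.11768.

[ZXG19] D. Zou, P. Xu and Q. Gu. Sampling from non-log-concave distributions via variance-reduced gradient Langevin dynamics. *AISTATS*, 2019.
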